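# A Square-Root Law for Approximating Unsplittable Capacitated Vehicle Routing on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the capacitated vehicle routing problem with one depot, an unlimited fleet of identical vehicles, and unsplittable demands, on an arbitrary undirected network. Let $W$ be the weight of a minimum spanning tree on the depot and the customers, and let $R$ be the classical radial lower bound. We show that the linear relaxation of a simple load-indexed model, of value $\mathrm{LP}$, can be rounded in randomized polynomial time with expected additive error $O\big((W+\sqrt{\mathrm{LP}\cdot W})\log^4(2+\mathrm{LP}/W)\big)$. On instances with $R\ge\rho W$, where $\rho\ge2$, this gives the ratio $1+O(\rho^{-1/2}\log^4\rho)$. Conversely, for every sufficiently large constant $\rho$, a ratio of $1+\rho^{-1/2}2^{-O(\sqrt{\log\rho})}$ is NP-hard to achieve on these instances. Thus, unless NP = RP, the best ratio attainable in randomized polynomial time is $1+\rho^{-1/2+o(1)}$ as $\rho\to\infty$. The integrality gap of the model obeys the same law unconditionally.

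**Key words:** Capacitated vehicle routing; load-indexed formulations; integrality gap; hardness of approximation.

## 1 Introduction

In the capacitated vehicle routing problem (CVRP) we are given an undirected network, a depot, customers with demands, and any number of vehicles of capacity $C$. We seek closed routes through the depot, of minimum total length $\mathrm{OPT}$, such that each customer is served by a single vehicle and no vehicle serves more than $C$ units.

Chandran and Raghavan [9] studied this problem on trees. They wanted models that can be written directly in a modeling language and still have strong linear relaxations. Their first model indexes the customers in depth-first order, and with valid inequalities their relaxations came within a few percent of the optimum in experiments. They also suggested that a tree can sometimes stand in for a more general network. Their work raises two questions. Can a simple explicit model be *proved* nearly exact? And does such a guarantee need the network to be a tree?

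We answer both in terms of two easily computed quantities. One is the weight $W$ of a minimum spanning tree on the depot and the customers. The other is the radial bound $R$, which charges each customer a round trip from the depot multiplied by the fraction of a vehicle that it fills. The ratio $R/W$ is large when many vehicles serve the same region. For unit demands, Haimovich and Rinnooy Kan [15] showed that $R\le\mathrm{OPT}\le R+O(W)$, so such instances are nearly solved by a formula. For unequal demands the corresponding upper bound is $2R+O(W)$ [2], because bin packing now affects the leading term.

The constant approximation ratio for general networks has been improved several times (see [6, 24, 25]), but those guarantees do not tend to 1 as $R/W$ grows. On trees, Mathieu and Zhou [18] obtained the essentially optimal ratio $3/2+\varepsilon$. For independent random customers in the plane, asymptotically optimal heuristics are known [7], and the set covering relaxation is asymptotically exact [8]. The closest worst-case results concern a path with the depot at one end, which is called the train delivery problem. Das et al. [11] gave an asymptotic approximation scheme for it, and Eisenbrand et al. [12] bounded the additive integrality gap by $O(W\sqrt n\log^{3/2}n)$ for $n$ customers. Rothvoß [21] obtained a polynomial algorithm with expected error $O(\mathrm{OPT}^{3/5}W^{2/5})$.

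Our first result (Theorem 1) lowers the exponent $3/5$ to $1/2$, up to logarithmic factors, and holds on **every** undirected network with arbitrary demands. The error is measured against the relaxation of a plain flow model. The network need not be a tree: the algorithm uses only the depth-first order of a spanning tree. In particular, one randomized polynomial algorithm has expected cost at most
$$(1+\varepsilon)\,\mathrm{OPT}+O\big(\varepsilon^{-1}\log^8(1/\varepsilon)\big)\,W$$
for all $\varepsilon\in(0,1/2]$ simultaneously.

Our second result (Theorem 2) shows that the coefficient $\varepsilon^{-1+o(1)}$ is necessary on general networks, unless NP = RP. This holds for each sufficiently small *fixed* $\varepsilon$, even if the degree of the polynomial running time depends on $\varepsilon$. In this sense no more elaborate model or algorithm can improve the exponent.

The main difficulty in the first result comes from routes with many small demands. The algorithm samples routes from a fractional solution and reassigns customers to the places reserved on them. A square-root error is natural when these places are sampled independently, as in the matching theorem of Ajtai et al. [1], whose multiscale method we follow. However, a single route may hold many places of similar size and location. We remove most of this correlation by replacing two similar places with one doubled place, without ever exceeding the capacity. Doubling one part of a pattern while dropping another recalls the support reduction of Eisenbrand and Shmonin [13], and our doubled places resemble the containers of Hoberg and Rothvoss [16]. The remaining correlation is handled by a rounding theorem of Bansal [4].

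Section 2 fixes notation, and Section 3 gives the formulation. Section 4 bounds the cost of reassigning demands. Section 5 presents the algorithm, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

The network $(V,E)$ is connected and has non-negative rational edge lengths. The depot is node $0$, and the customers form a set $N=\{1,\dots,n\}$ of other nodes. Customer $i$ has an integer demand $1\le D_i\le C$. All numbers are given in binary. A fixed cost per vehicle can be included by moving the depot to the end of a new edge, as in [9].

Let $d$ denote shortest path distance. Customer $i$ has *size* $s_i=D_i/C$ and *radius* $r_i=d(0,i)$, and $R=2\sum_i s_ir_i$. Let $W$ be the weight of a minimum spanning tree of $N\cup\{0\}$ under $d$. We assume $W>0$, since the problem is otherwise trivial. All distances within $N\cup\{0\}$ are at most $W$, and $W\le\mathrm{OPT}$. Logarithms have base 2, and constants hidden in $O(\cdot)$ are absolute. For a vector $g$ and a set $Q$, we write $g(Q)=\sum_{u\in Q}g(u)$.

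We index the customers in depth-first order of the spanning tree, so the tour $0,1,\dots,n,0$ has length at most $2W$. For a non-empty set $S$ of customers, define
$$\operatorname{span}(S)=\sum_{i=\min S}^{\max S-1}d(i,i+1).$$
Any two members of $S$ are within distance $\operatorname{span}(S)$, and some closed walk of length at most $2\operatorname{span}(S)$ visits all of $S$. If every index in $S_l$ precedes every index in $S_{l+1}$, for each $l$, then
$$\sum_l\operatorname{span}(S_l)\le 2W.\tag{1}$$

We use the following result [4, Theorem 1.2 and Sections 1.3.1 and 5.1].

**Lemma 1 (Bansal).** *There is an absolute constant $\beta$ with the following property. Given $z\in[0,1]^m$ and a matrix $A$ whose columns have $\ell_1$-norm at most $\Delta$, one can sample $\hat z\in\{0,1\}^m$ in expected polynomial time so that:*

1. *$\mathbb E\hat z=z$;*
2. *$\|A(\hat z-z)\|_\infty\le2\Delta$ always;*
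3. *for every index set $J$ and every $t>0$,*
$$\Pr\big[|\hat z(J)-z(J)|\ge t\big]\le2\exp\Big(-\frac{t^2}{\beta\,(z(J)+t)}\Big).$$

## 3 Load-Indexed Formulation

The formulation records how much each vehicle has delivered so far. The idea is classical. It underlies the $q$-routes of Christofides et al. [10], the arc-flow model for bin packing [23], and capacity-indexed routing models [19]. We use its weakest form, with no valid inequalities.

**Decision Variables**

- $x_{uv}^q$: the number of vehicles that move from $u$ to $v$ along an edge after delivering $q$ units, for $0\le q\le C$.
- $y_i^q$: the number of vehicles that serve customer $i$ after delivering $q$ units, for $0\le q\le C-D_i$.

**Input Parameters**

- $L_{uv}$: the length of edge $uv$.
- $D_i$: the demand of customer $i$.
- $C$: the vehicle capacity.

Variables that have not been defined are read as zero. The model is as follows.

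$$\text{Minimize}\quad\sum_{u,v,q}L_{uv}x_{uv}^q\tag{2}$$
$$\text{Subject to}\quad\sum_u x_{uv}^q+y_v^{q-D_v}=\sum_u x_{vu}^q+y_v^q\qquad\forall\,v\ne0,\ 0\le q\le C\tag{3}$$
$$\sum_u x_{u0}^q\ge\sum_u x_{0u}^q\qquad\forall\,1\le q\le C\tag{4}$$
$$\sum_q y_i^q=1\qquad\forall\,i\in N\tag{5}$$
$$x,y\ge0\text{ and integer.}\tag{6}$$

Constraint (3) conserves flow at each pair $(v,q)$. Constraint (4) lets a vehicle finish at the depot after any delivery, while vehicles can start only at $(0,0)$. Constraint (5) serves every customer once. The model has $O(|E|C)$ variables and constraints. We write $\mathrm{LP}$ for the value of its linear relaxation.

### 3.1 Patterns

A *pattern* $\pi$ is a non-empty sequence of customers, with repetitions allowed, whose sizes sum to at most 1. Its entries are called *slots*, and $\pi(i)$ is the number of slots for $i$. Its cost $c(\pi)$ is the length of the closed walk from the depot through its slots in order. Deleting slots never increases the cost, and we discard any pattern that becomes empty.

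Given weights $\lambda_\pi\ge0$, the *mass* of $i$ is $\mu(i)=\sum_\pi\lambda_\pi\pi(i)$. Since $c(\pi)\ge2r_i$ for every slot $i$ of $\pi$,
$$\sum_i2s_ir_i\,\mu(i)\le\sum_\pi\lambda_\pi c(\pi).\tag{7}$$

**Lemma 2.** *The optimum of (2)–(6) is $\mathrm{OPT}$. The value $\mathrm{LP}$ is the least cost of weighted patterns that give every customer mass 1. Moreover, $R\le\mathrm{LP}\le2R$.*

*Proof.* A feasible flow decomposes into cycles and paths from $(0,0)$ to pairs $(0,q)$. A cycle serves nobody, since service increases $q$. Each path gives a pattern of no greater cost, and each pattern gives a path of equal cost. An integer flow has an integer decomposition, in which (5) serves each customer exactly once. This proves the first two statements.

Inequality (7) gives $R\le\mathrm{LP}$. Finally, the pattern with $\lfloor1/s_i\rfloor$ copies of $i$ covers $i$ at cost $2r_i/\lfloor1/s_i\rfloor\le4s_ir_i$. □

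The usual set partitioning relaxation forbids repetitions. Its value therefore lies between $\mathrm{LP}$ and $\mathrm{OPT}$.

### 3.2 Small Demands

For the rest of the paper, let $K=2^k$ be the least power of two with $K\ge\max\{2,\sqrt{R/W}\}$. Since $R\le2nW$, we have $K=O(\sqrt n)$. By Lemma 2,
$$\mathrm{LP}/K+KW=O\big(W+\sqrt{\mathrm{LP}\cdot W}\big),\qquad k=O\big(\log(2+\mathrm{LP}/W)\big).\tag{8}$$

Call a customer *small* if its size is at most $1/K$. Scan the small customers in index order, closing a *bundle* as soon as its total size exceeds $1/K$. Serve the customers left over at the end by one separate route. Replace each bundle $b$ by a single customer of the same total size $s_b\le2/K$, placed at the member of $b$ nearest the depot.

We call the result the *reduced instance*, and denote its relaxation value by $\mathrm{LP}'$. We keep the original indices, spans, and value of $W$.

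**Lemma 3.** *A solution of the reduced instance extends to the original instance at extra cost at most $6W$. Moreover, $\mathrm{LP}'\le(1+2/K)\mathrm{LP}+4W$.*

*Proof.* The separate route costs at most $2W$. Closed walks through the bundles cost at most $4W$ in total, by (1).

For the second claim, take optimal weights $\lambda$ and delete the leftover customers from all patterns. Let $\sigma_\pi$ be the total size of the small slots of $\pi$, and let $\sigma_{\pi b}$ be the part that belongs to bundle $b$. Then $\sum_\pi\lambda_\pi\sigma_{\pi b}=s_b$.

Replace each $\pi$ with $\sigma_\pi>0$ by one pattern for every $b$ with $\sigma_{\pi b}>0$, of weight $\lambda_\pi\sigma_{\pi b}/\sigma_\pi$. In this pattern all small slots are deleted, and $\lfloor\sigma_\pi/s_b\rfloor$ copies of $b$ are inserted where one slot from $b$ stood. The load does not increase. The cost increases by at most $2\operatorname{span}(b)$, and only if a copy is inserted.

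Without the floor, $b$ would have mass exactly 1. Its mass is therefore at most 1, so the total increase in cost is at most $4W$. Its mass falls short of 1 by at most $\sum_\pi\lambda_\pi\sigma_{\pi b}/\sigma_\pi$. Make up the shortfall with the pattern consisting of $K/2$ copies of $b$. This pattern costs $2r_b$, which is at most $c(\pi)$ whenever $\sigma_{\pi b}>0$. Summing over $b$, the added cost is at most $(2/K)\mathrm{LP}$. □

### 3.3 Solving the Relaxation

When $C$ is polynomially bounded, the relaxation can be solved directly. In general we use the method of Karmarkar and Karp [17].

**Lemma 4.** *In polynomial time one can find weighted patterns of cost at most $\mathrm{LP}'+4W$ that give every customer of the reduced instance mass 1.*

*Proof.* Round all distances up to multiples of $\eta=W/n$, and let $\tilde c$ be the resulting pattern costs. Let $\tilde Z\le2nW$ be the least rounded cost of giving every customer mass at least 1. A pattern with $l$ slots has at most $2l$ legs, so $\tilde Z\le\mathrm{LP}'+2W$. The dual program maximizes $\sum_ip_i$ subject to $p\ge0$ and $\sum_i\pi(i)p_i\le\tilde c(\pi)$ for all $\pi$.

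Given $p\ge0$, first check the one-slot patterns, which force $p_i\le2W$. Then round $p$ down to multiples of $\eta$. A pattern has fewer than $K$ slots. Dynamic programming therefore finds, in polynomial time, the least load for each combination of last customer, number of slots, rounded length, and rounded price. Either this reveals a constraint violated by the rounded vector, and hence by $p$, or it proves that $\sum_ip_i\le\tilde Z+W$.

For $\tau=W,2W,\dots,(2n+2)W$, run the ellipsoid method on the dual constraints together with $\sum_ip_i\ge\tau$. Abandon a run if no violated constraint is found. A run with $\tau>\tilde Z+W$ is never abandoned. The first completed run thus has $\tau\le\tilde Z+2W$. It produces polynomially many patterns whose constraints exclude $\sum_ip_i\ge\tau$, so the primal program on these patterns has value below $\tau$. Solve that program and delete surplus slots, splitting the weight of a pattern where necessary. □

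Let $Z$ be the cost of this solution. Lemmas 3 and 4 give
$$Z\le(1+2/K)\mathrm{LP}+8W.\tag{9}$$
We will measure all further errors in units of
$$\Lambda=4Z/K+22KW.$$

## 4 Assigning Parcels to Slots

We now work in the reduced instance, where all sizes exceed $1/K$. A *type* is a pair $u=(i,t)$, where $i$ is a customer and $t\ge0$ is an integer with $2^ts_i\le1$. It has the location and index of $i$, and size $s_u=2^ts_i$. We identify customer $i$ with $(i,0)$. From now on a pattern may contain slots of any types, subject to total size at most 1. Masses are defined as before, and (7) remains valid when summed over types.

For $0\le j<k$, *class* $j$ is the set $U_j$ of types with $2^{-j-1}<s_u\le2^{-j}$. A class contains at most one type for each customer. If $u=(i,t)$ lies in class $j\ge1$, its *double* $2u=(i,t+1)$ lies in class $j-1$.

Fix a class $j$. Suppose we have some slots, and some objects to deliver, called *parcels*, all with types in $U_j$. A slot of type $v$ can take one parcel of type $u$ if $s_u\le s_v$, at cost $2d(u,v)$. A parcel of type $u$ may instead be *rejected*, at cost $2^{1-j}r_u$.

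A *price vector* is a function $f$ on $U_j$ such that
$$0\le f(u)\le2^{1-j}r_u,\qquad f(u)\le f(v)+2d(u,v)\ \text{ whenever }s_u\le s_v.\tag{10}$$
Define the seminorm $\|\nu\|=\max_f|\langle f,\nu\rangle|$, where $f$ ranges over the price vectors.

**Lemma 5.** *Given $g(u)$ parcels and $g'(u)$ slots of each type $u\in U_j$, the cheapest way to assign or reject all parcels costs at most $\|g-g'\|$.*

*Proof.* This is a transportation problem, so its value equals that of its linear programming dual. The dual maximizes $\langle p,g\rangle-\langle p',g'\rangle$ subject to $p'\ge0$, $p(u)\le2^{1-j}r_u$, and $p(u)\le p'(v)+2d(u,v)$ for $s_u\le s_v$. Given an optimal dual solution, put
$$f(u)=\min\Big\{2^{1-j}r_u,\ \min_{v:\,s_v\ge s_u}\big(p'(v)+2d(u,v)\big)\Big\}.$$
Then $p\le f\le p'$. The triangle inequality and $2^{1-j}\le2$ show that $f$ satisfies (10). The dual value is therefore at most $\langle f,g-g'\rangle$. □

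### 4.1 Strips and Cells

Let $\mu:U_j\to[0,1]$ be a mass vector with
$$\sum_{u\in U_j}2s_ur_u\,\mu(u)\le Z.\tag{11}$$
For each *level* $a\in\{1,2,4,\dots,K\}$, we divide $U_j$ by index into *strips*, and divide each strip by size into *cells*.

Let $P(u)$ be the total mass of the types that precede $u$ in index order. Two types lie in the same level-$a$ strip if they have the same value of $\lfloor P(u)/(aK)\rfloor$. Every such strip has mass at most $aK+1\le2aK$. Every strip but the last has mass at least $aK-1\ge aK/2$. A level-$2a$ strip is the union of at most two level-$a$ strips.

Fix an ordering of $U_j$ by non-decreasing size. The level-$K$ cells are the level-$K$ strips. For $a<K$, intersect each level-$2a$ cell with each level-$a$ strip. Scan each intersection in size order, closing a cell as soon as its mass reaches $a^2$. Any remaining types of the intersection form one more cell. The cells of a strip are thus consecutive intervals of that strip in size order.

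For a level-$a$ strip $S$, define
$$H(S)=2^{1-j}\max_{u\in S}r_u+\frac{8K}{a}\operatorname{span}(S).$$
We write $\operatorname{osc}_Qf=\max_Qf-\min_Qf$.

**Lemma 6.** *The following hold at every level $a$.*

1. *A cell has mass at most $2a^2$, and a strip has at most $4K/a$ cells. If $a\ge2$, a cell is the union of at most 10 cells of level $a/2$.*
2. *For every price vector $f$ and strip $S$, we have $\max_Sf\le H(S)$ and $\sum_{Q\subseteq S}\operatorname{osc}_Qf\le H(S)$, where $Q$ ranges over level-$a$ cells.*
3. *The sum of $H(S)$ over the level-$a$ strips is at most $\Lambda/a$.*

*Proof.* (1) Each type has mass at most 1, so a cell has mass at most $a^2+1\le 2a^2$. The bound on the number of cells is clear for $a=K$. For $a<K$, a strip has at most $2K/a$ cells of mass at least $a^2$. It has at most one further cell for each cell of its parent strip, and by induction there are at most $2K/a$ of those. Likewise, a level-$a$ cell contains at most 8 cells of level $a/2$ and mass at least $(a/2)^2$, and at most 2 others.

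(2) The first inequality follows from (10). Let $Q_1,\dots,Q_m$ be the cells of $S$ in size order. By (10), $\max_{Q_l}f\le\min_{Q_{l+1}}f+2\operatorname{span}(S)$. The sum of the oscillations therefore telescopes to at most $\max_{Q_m}f+2m\operatorname{span}(S)\le H(S)$.

(3) For every $u\in S$ we have $2^{1-j}\le4s_u$, and hence
$$2^{1-j}\max_{v\in S}r_v\le4s_ur_u+2\operatorname{span}(S).$$
In each strip but the last, average this inequality with weights $\mu(u)/\mu(S)$ and use $\mu(S)\ge aK/2$. By (1) and (11), the left sides sum to at most $4Z/(aK)+4W$. For the last strip the left side is at most $2W$. The span terms of $H$ sum to at most $16KW/a$. Since $a\le K$, the total is at most $\Lambda/a$. □

The next lemma shows that we can afford an error of about $a$ in each level-$a$ cell. This is the order of the square root of the bound on its mass.

**Lemma 7.** *Let $Y\ge0$ be a random vector on $U_j$ with $\mathbb EY\le\mu$, and put $\xi=Y-\mathbb EY$. Let $\kappa\ge1$. Suppose that $\mathbb E\max_Q|\xi(Q)|\le\kappa a$ for every level $a$ and every fixed family of at most $8K$ level-$a$ cells $Q$. Then $\mathbb E\|\xi\|=O(k\kappa\Lambda)$.*

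*Proof.* For a price vector $f$, let $f_a(u)$ be the minimum of $f$ on the level-$a$ cell containing $u$. Then
$$f=f_K+\sum_{a\in\{2,4,\dots,K\}}(f_{a/2}-f_a)+(f-f_1).$$
We bound each term using Lemma 6(2). First,
$$|\langle f_K,\xi\rangle|\le\sum_{S\text{ of level }K}H(S)\,|\xi(S)|.$$

Next, on a level-$a$ cell $Q$, the function $f_{a/2}-f_a$ lies between 0 and $\operatorname{osc}_Qf$. It is constant on each of the at most 10 cells of level $a/2$ in $Q$. Hence
$$|\langle f_{a/2}-f_a,\xi\rangle|\le10\sum_{S\text{ of level }a}H(S)\max_{Q'\subseteq S}|\xi(Q')|,$$
where $Q'$ ranges over the at most $16K/a\le8K$ cells of level $a/2$ in $S$.

Finally, a level-1 cell $Q$ satisfies $\sum_{u\in Q}|\xi(u)|\le Y(Q)+\mathbb EY(Q)\le|\xi(Q)|+4$. Therefore
$$|\langle f-f_1,\xi\rangle|\le\sum_{S\text{ of level }1}H(S)\max_{Q\subseteq S}\big(|\xi(Q)|+4\big).$$

None of these $k+2$ bounds depends on $f$. Each has expectation $O(\kappa\Lambda)$, by the hypothesis and Lemma 6(3). □

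## 5 Approximation Algorithm

The algorithm starts from the weighted patterns of Lemma 4. It pairs slots, rounds the weights, and then assigns parcels to the chosen slots.

### 5.1 Pairing Slots

We process the classes in the order $j=k-1,\dots,0$. When the turn of class $j$ begins, let $\mu_j$ be the current mass vector on $U_j$. We build the strips and cells of $U_j$ from $\mu_j$, and never change them afterwards. For $j=0$ nothing more is done, since a pattern has at most one slot of class 0. For $j\ge1$, we carry out the following step once for each level $a$.

Consider a pattern $\pi$. Within each level-$a$ cell, group the slots of $\pi$ into disjoint pairs, leaving at most one slot unpaired. The *gap* of a pair is the absolute difference of its two sizes. In case of a tie, designate either member as the larger. To *raise* a pair is to replace its larger member by the double of that member and delete the other. To *lower* a pair is to do the same with its smaller member.

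If $\pi$ has at most $a$ pairs in all, leave it unchanged. Otherwise, sort its pairs by non-increasing gap. Call the first $a$ of them *reserve pairs*, and number the others $1,2,3,\dots$ in sorted order. Then make two independent choices.

1. Pick one reserve pair uniformly at random and lower it. Leave the other reserve pairs unchanged.
2. Toss a fair coin. On heads, raise the odd-numbered pairs and lower the even-numbered pairs. On tails, do the reverse.

Replace $\pi$ by the $2a$ possible outcomes, each with weight $\lambda_\pi/(2a)$.

After treating all patterns, replace the weights by a cheapest basic solution that uses only the current patterns and gives every type the same mass. This leaves at most $nk$ patterns, so the whole procedure runs in polynomial time.

For $u\in U_j$, let $\mu_j'(u)$ be the final mass of $u$, and let $\theta_j(u)$ be the total mass of the slots $2u$ created during the turn of class $j$. We set $\theta_0=0$. The *excess* of a pattern $\pi$ in a cell $Q$ is $e_\pi(Q)=\max\{\pi(Q)-1,0\}$.

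**Lemma 8.** *Throughout the procedure, all patterns have load at most 1 and their total cost is at most $Z$. Each $\mu_j$ takes values in $[0,1]$ and satisfies (11). Moreover, for every class $j$:*

1. *$\mu_j'+\theta_j\le\mu_j$;*
2. *for every final pattern $\pi$ and level $a$, the excesses of $\pi$ in the level-$a$ cells of $U_j$ sum to at most $2a$;*
3. *$\|\mu_j-\mu_j'-2\theta_j\|\le(k+1)\Lambda$.*

*Proof.* Raising a pair increases the load by its gap, and lowering it decreases the load by its gap. If the numbered pairs have gaps $g_1\ge g_2\ge\cdots$, together they change the load by
$$\pm(g_1-g_2+g_3-\cdots)\le g_1.$$
The lowered reserve pair saves at least $g_1$, so the load does not increase. The sequence of locations only loses entries, so the cost does not increase either. Inequality (11) now follows from (7).

Creating a slot $2u$ consumes a slot $u$, and no slot of class $j$ is created once the turn of that class has begun. This proves (1). We have $\mu_j(u)=1$ if $u$ is a customer, and $\mu_j(2v)=\theta_{j+1}(v)\le\mu_{j+1}(v)$ for the other types. By induction, $\mu_j\le1$.

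After the level-$a$ step, each pattern retains at most $a$ of its pairs. Its excess in a cell is at most twice the number of its pairs there. Later steps add no slots of class $j$, which proves (2).

For (3), let $\mathbf 1_u$ denote a unit vector, and consider a pair with larger member $u$ and smaller member $v$. Per unit of weight, lowering it contributes $\mathbf 1_u-\mathbf 1_v$ to $\mu_j-\mu_j'-2\theta_j$, and raising it contributes the opposite. A numbered pair therefore contributes zero overall. A reserve pair of $\pi$ contributes $(\lambda_\pi/a)(\mathbf 1_u-\mathbf 1_v)$.

The pairs in a level-$a$ cell $Q$ have total weight at most $\mu_j(Q)/2\le a^2$. Thus the inner product of a price vector $f$ with the contribution of the level-$a$ step has absolute value at most
$$a\sum_Q\operatorname{osc}_Qf\le\Lambda,$$
by Lemma 6. There are $k+1$ levels. □

### 5.2 Rounding the Weights

Let $z$ consist of the final pattern weights $\lambda_\pi$ and all the numbers $\theta_j(u)$. Every mass is at most 1, so every coordinate of $z$ lies in $[0,1]$.

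Form a matrix with one row for each class, level $a$, and level-$a$ cell $Q$. The row has entry $e_\pi(Q)/a$ in the column of $\pi$, and zero in the columns of $\theta$. By Lemma 8(2), every column has $\ell_1$-norm at most $2k(k+1)$. Apply Lemma 1 to obtain binary vectors $\hat\lambda$ and $\hat\theta_j$.

We send out one vehicle for each pattern with $\hat\lambda_\pi=1$. For each $u$ with $\hat\theta_j(u)=1$, we also create a *box*. A box is a parcel of type $2u$ that offers two slots of type $u$. The parcels to be delivered are the customers and the boxes.

For $u\in U_j$, let $Y_j(u)\in\{0,1\}$ be the number of parcels of type $u$. Let $Y_j'(u)=\sum_\pi\hat\lambda_\pi\pi(u)$ be the number of slots of type $u$ on the vehicles. The slots available in class $j$ are then counted by $Y_j'+2\hat\theta_j$.

**Lemma 9.** *For every class $j$, we have $\mathbb E\|Y_j-Y_j'-2\hat\theta_j\|=O(k^3\Lambda)$.*

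*Proof.* The vectors $Y_j$, $Y_j'$, and $\hat\theta_j$ have means $\mu_j$, $\mu_j'$, and $\theta_j$. All three means are at most $\mu_j$. By Lemma 8(3) and the triangle inequality, it suffices to verify the hypothesis of Lemma 7 for each vector with $\kappa=O(k^2)$.

Let $Q$ be a level-$a$ cell. Up to an additive constant, each of $Y_j(Q)$ and $\hat\theta_j(Q)$ has the form $\hat z(J)$ with $z(J)\le2a^2$. For the remaining vector, write
$$Y_j'(Q)=\sum_{\pi:\,\pi(Q)\ge1}\hat\lambda_\pi+\sum_\pi e_\pi(Q)\hat\lambda_\pi.$$
The first sum also has this form. By Lemma 1(2), the second sum is always within $4k(k+1)a$ of its mean.

If $z(J)\le2a^2$ and $t\ge1$, then Lemma 1(3) gives
$$\Pr\big[|\hat z(J)-z(J)|\ge ta\big]\le2\exp(-t/(3\beta)).$$
By a union bound and integration over $t$, the largest of at most $8K$ such deviations has expectation $O(ka)$. Adding the bound for the excesses gives $O(k^2a)$. □

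### 5.3 Building the Routes

In each class, solve the transportation problem of Lemma 5. List the rejected parcels of class $j$ in index order, and divide them into groups of $2^j$, the last of which may be smaller. Give each group its own vehicle.

Whenever a vehicle reaches an occupied slot, it makes a round trip to the parcel assigned to that slot. If a parcel that it reaches is a box, it treats the two slots of the box in the same way. Finally, restore the small customers using Lemma 3.

**Theorem 1.** *For the CVRP with one depot, unlimited identical vehicles, and arbitrary unsplittable demands on any undirected network, the algorithm runs in expected polynomial time and always returns a feasible solution. Its expected cost is at most*
$$\mathrm{LP}+O\Big(\big(W+\sqrt{\mathrm{LP}\cdot W}\big)\log^4\big(2+\mathrm{LP}/W\big)\Big).$$

*Proof.* A parcel of class $j$ lies either directly on a vehicle or in a box of class $j-1$. Following this chain assigns each customer to exactly one vehicle. By induction from the smallest sizes upward, the customers contained in a parcel have total size at most the size of that parcel. Patterns and groups of rejected parcels have total size at most 1. The solution is therefore feasible.

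A group $S$ of rejected parcels can be visited at cost at most $2\min_{u\in S}r_u+2\operatorname{span}(S)$. For a full group, the first term is at most the rejection cost $\sum_{u\in S}2^{1-j}r_u$. For the last group it is at most $2W$. By (1), the extra vehicles of a class cost at most $6W$ more than its rejections. The round trips cost exactly the assignment costs.

The chosen patterns have expected cost at most $Z$. By Lemmas 3, 5, and 9, the expected total cost is at most
$$Z+k\big(O(k^3\Lambda)+6W\big)+6W.$$
By (9), this is at most $\mathrm{LP}+O\big(k^4(\mathrm{LP}/K+KW)\big)$, and (8) gives the stated bound.

Apart from Lemmas 1 and 4, the algorithm solves $O(k^2)$ linear programs and $k$ transportation problems, all of polynomial size. □

**Corollary 1.** *In the setting of Theorem 1, the expected cost of the algorithm, and hence $\mathrm{OPT}$, is at most:*

1. *$\big(1+O(\rho^{-1/2}\log^4\rho)\big)\mathrm{LP}$, whenever $R\ge\rho W$ and $\rho\ge2$;*
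2. *$(1+\varepsilon)\mathrm{LP}+O\big(\varepsilon^{-1}\log^8(1/\varepsilon)\big)W$, for every $\varepsilon\in(0,1/2]$.*

*Proof.* Put $t=\mathrm{LP}/W$. The error bound in Theorem 1 is $O\big((1+\sqrt t)\log^4(2+t)\big)W$. For (1), divide by $\mathrm{LP}=tW$ and use $t\ge\rho$. For (2), the error bound can exceed $\varepsilon tW$ only if $t=O(\varepsilon^{-2}\log^8(1/\varepsilon))$. In that range it is $O(\varepsilon^{-1}\log^8(1/\varepsilon))W$. □

## 6 Lower Bounds

We place many copies of a hard path-packing instance at the same locations. This multiplies the routing cost without lengthening the spanning tree. The copies must not be able to exchange customers, since they could then imitate a fractional packing. We keep them apart by labeling the demands with a progression-free set, in the spirit of Ruzsa and Szemerédi [22]. Reductions from graph packing to vehicle routing go back at least to Asano et al. [3], and our gadget is a standard local replacement (see [14]).

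We use two published results.

- **Petrank [20].** There are constants $\Delta\ge2$ and $0<\gamma_0\le1/2$ for which the following is NP-hard. Given a three-dimensional matching instance with three parts of size $q$, and with every element in at most $\Delta$ triples, distinguish the case of a perfect matching from the case in which every matching has at most $(1-\gamma_0)q$ triples.
- **Behrend [5].** There is a constant $c_0$ such that, for every $M\ge2$, some $A\subseteq\{1,\dots,M\}$ with $|A|\ge M2^{-c_0\sqrt{\log M}}$ has no solution of $\ell_1+\ell_2=2\ell_3$ other than $\ell_1=\ell_2=\ell_3$.

Consider a graph with $h$ vertices, of which $h/3$ have each of the colors 1, 2, 3. A *rainbow path* is a path on three vertices of different colors. We call the graph *perfect* if its vertices can be partitioned into rainbow paths. We call it *deficient* if every family of disjoint rainbow paths misses at least $\gamma h$ vertices, where $\gamma=\gamma_0/(3+9\Delta)$.

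**Lemma 10.** *It is NP-hard to distinguish perfect graphs from deficient graphs, in the above sense. Moreover, there are arbitrarily large deficient graphs whose vertices can be partitioned fractionally into rainbow paths.*

*Proof.* Start from a matching instance, and give the elements of part $i$ color $i$. For each triple $(e_1,e_2,e_3)$, add a gadget of nine vertices $u_i,v_i,w_i$, for $i=1,2,3$, with colors $i,i+1,i+2$ modulo 3. Its edges form the path $u_1u_2u_3$ and the three paths $u_iv_iw_ie_i$. The colors are balanced, and $h\le(3+9\Delta)q$.

Given a perfect matching, use $u_1u_2u_3$ and the paths $v_iw_ie_i$ for each chosen triple. Use the paths $u_iv_iw_i$ for every other triple. This partitions the vertices.

Conversely, take disjoint rainbow paths that miss $t$ vertices. All neighbors of an element have the same color. Hence the only rainbow paths through $w_i$ are $u_iv_iw_i$ and $v_iw_ie_i$, and every covered element lies on a path of the latter form.

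Suppose a gadget has no missed vertex. Each $v_i$ then lies on the path through $w_i$. If the gadget uses some path $v_iw_ie_i$, then $u_i$ can only be covered by $u_1u_2u_3$, so the gadget covers all three of its elements. Such gadgets form a matching. Every element outside this matching is either missed or covered from a gadget with a missed vertex, so there are at most $3t$ such elements. The matching thus has at least $q-t$ triples. In the negative case, $t\ge\gamma_0q\ge\gamma h$.

For the last claim, take three parts equal to $\{0,1\}$ and the four triples with even sum. Any two triples intersect, and each element lies in exactly two. Disjoint copies of this instance therefore give deficient graphs. Weight $1/2$ on each of the seven paths named above, in every gadget, is a fractional partition. □

Given such a colored graph and an integer $M\ge2$, take Behrend's set $A$ and put $m=|A|$. We build a routing instance with capacity $C=300M$. It has a customer $(v,\ell)$ for every vertex $v$ and label $\ell\in A$, so $n=hm$. For $v$ of color 1, 2, or 3, the demand of $(v,\ell)$ is respectively
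$$107M+\ell,\qquad114M+\ell,\qquad79M-2\ell.$$
Every customer is at distance $2C$ from the depot. Two customers are at distance 0 if they have the same vertex, 1 if their vertices are adjacent, and 2 otherwise. These distances obey the triangle inequality. Put $Z_0=(4C+2)n/3$.

**Lemma 11.** *If the graph is perfect, then $\mathrm{OPT}\le Z_0$. If it has a fractional partition into rainbow paths, then $\mathrm{LP}\le Z_0$. If it is deficient, then $\mathrm{OPT}\ge Z_0+\gamma n/3$. If $h\ge2C$, then $W\le3h$ and $R\ge MmW$.*

*Proof.* A rainbow path and a label give a route of load $C$ and length $4C+2$. Call such a route *good*. Using a partition, or a fractional partition, once for each label proves the first two claims.

All demands lie between $77M$ and $115M$. A route therefore serves at most three customers, and a route of load exactly $C$ serves three. Unless their colors are distinct, the leading terms of their demands sum to a value at least $7M$ away from $C$. The labels change this sum by at most $6M$. A full route thus has three distinct colors, and its labels satisfy $\ell_1+\ell_2=2\ell_3$. By the choice of $A$, the labels are equal.

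Define the *surplus* of a route as its length minus $(4C+2)/C$ times its load. The total demand is $Cn/3$, so the cost of a solution is $Z_0$ plus its total surplus. A good route has surplus 0. Any other full route has length at least $4C+3$, and so has surplus at least 1. A non-empty route that is not full has length at least $4C$ and load at most $C-1$, and so has surplus at least 2.

For each label, the good routes form disjoint rainbow paths. If the graph is deficient, at least $\gamma hm$ customers therefore lie on other routes. There are at least $\gamma n/3$ such routes, which proves the third claim.

Finally, if $h\ge 2C$, then $W\le2C+2h\le3h$, while $R=4Cn/3=400Mmh$. □

**Theorem 2.** *There is a constant $c$ such that the following hold for the CVRP on general undirected networks, for every sufficiently large fixed $\rho$ and every sufficiently small fixed $\varepsilon>0$.*

1. *On instances with $R\ge\rho W$, it is NP-hard to approximate $\mathrm{OPT}$ within the factor $1+\rho^{-1/2}2^{-c\sqrt{\log\rho}}$.*
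2. *Some instance with $R\ge\rho W$ has $\mathrm{OPT}\ge\big(1+\rho^{-1/2}2^{-c\sqrt{\log\rho}}\big)\mathrm{LP}$.*
3. *It is NP-hard to find a solution of cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon^{-1}2^{-c\sqrt{\log(1/\varepsilon)}}\,W$.*

*Proof.* In each case $M$ will be a constant, so the construction takes polynomial time. We may assume $h\ge2C$, since smaller graphs can be decided by enumeration.

For (1) and (2), take $M=\lceil\sqrt\rho\,2^{c_0\sqrt{\log\rho}}\rceil$. For large $\rho$ we have $M\le\rho$, and hence $Mm\ge M^22^{-c_0\sqrt{\log\rho}}\ge\rho$. Thus $R\ge\rho W$. The ratio between the bounds in Lemma 11 is
$$\frac{Z_0+\gamma n/3}{Z_0}=1+\frac{\gamma}{1200M+2}.$$
This exceeds the stated factor when $c$ is large enough. Both claims now follow from Lemma 10.

For (3), take $M=\lfloor\gamma/(2404\varepsilon)\rfloor$, so that $\varepsilon Z_0\le\gamma n/6$. If $\phi<\gamma m/18$, then $\phi W\le3\phi h<\gamma n/6$. When the graph is perfect, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}+\phi W$ therefore costs less than $Z_0+\gamma n/3$. No solution is that cheap when the graph is deficient. By Behrend's bound, $\gamma m/18>\varepsilon^{-1}2^{-c\sqrt{\log(1/\varepsilon)}}$ when $c$ is large enough. □

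The fractional solution used in part (2) repeats no customer within a route. That part therefore also holds for the set partitioning relaxation.

## 7 Conclusions

For the single-depot CVRP with unsplittable demands and unlimited identical vehicles, we have determined the exponent at which the problem becomes easier as $R/W$ grows. Over undirected networks with $R\ge\rho W$, the worst integrality ratio of the load-indexed formulation is $1+\rho^{-1/2+o(1)}$. The same is true of the set partitioning relaxation. Unless NP = RP, it is also the best ratio of any randomized polynomial algorithm. A model with three families of constraints and no cutting planes thus already attains the optimal exponent. This gives theoretical support to the search for simple models in [9], and extends it beyond trees.

The results are asymptotic. We have not optimized the constants or tested the algorithm, and a gap remains between the factor $\log^4\rho$ in Corollary 1 and the factor $2^{-c\sqrt{\log\rho}}$ in Theorem 2. The upper bound applies to trees, but our hard instances are not trees, so Theorem 2 makes no claim about that case. Finally, the algorithm opens extra vehicles for rejected parcels. The fixed heterogeneous fleets discussed in [9] would need a different argument.
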